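# Finding Minimal D-separators in Unknown Graphs With Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian, Paz and Pearl proved that a d-separator in a dag is minimal when no single node can be dropped from it, and observed that cycles break this rule. We determine what the loss of the rule costs when the graph is unknown and only independence queries are available. Let the given separator have $n$ nodes, at most $s$ of them in any strong component. Testing its minimality deterministically takes exactly $\sum_{j=1}^s\binom nj$ queries in the worst case, and one feedback arrow can raise the count from $n$ to $2^n-1$. For fixed $s$, we determine the deterministic cost of shrinking it to a minimal separator up to an additive $O(\log n)$; the leading term is $n^{s+1}/(s\,(s+1)!)$. Bounding the in-degree does not restore polynomial cost. If the graph consists of the separator and the two separated nodes, and in-degrees are at most a fixed $d\ge3$, then testing takes between $2^{\Omega(n^{1/3})}$ and $2^{O(n^{1/3}\log n)}$ queries.

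## 1 Introduction

An investigator who has found that covariates $Z$ make $X$ and $Y$ independent will want to know whether all of them are needed. If the causal dag is known, this question is settled. Polynomial algorithms for minimal and minimum d-separators appear in [Acid and de Campos 96, Tian et al 98], and minimal separators can be found and tested in linear time [van der Zander and Liśkiewicz 19]. If the dag is unknown, one can still use Corollary 2 of [Tian et al 98]: a separator that is not minimal remains a separator after some single node is deleted. So $|Z|$ independence tests decide minimality, and quadratically many find a minimal separator, however hard the dag itself is to learn.

D-separation also describes the independencies of linear Gaussian models with feedback [Spirtes 95]. Minimal separators in cyclic graphs still consist of ancestors of $X$ and $Y$ [Richardson 96], but Figure 3 of [Tian et al 98] shows a separator whose two nodes can only be deleted together. That example rules out one procedure. It leaves open whether some other small collection of tests, perhaps on other pairs or sets of variables, could serve.

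Exponential lower bounds on independence tests are known for verifying or learning the equivalence class of a dag [Zhang et al 24, Franquesa Monés et al 26]. They hide an independence inside a large clique, a device we also use in Section 2. They do not apply to minimality, which is easy in every dag. We know of no published superlinear query lower bound for the problems studied here.

Section 2 gives the exact cost of testing minimality in terms of the size of the strong components. Section 3 treats the cost of finding a minimal separator. Section 4 gives an algorithm that exploits sparsity and allows components of any size. Section 5 shows that testing remains superpolynomial with three parents per node, and determines the exponent up to a logarithmic factor when no nodes are hidden.

## 2 Testing Minimality by Queries

Graphs are directed and may have cycles, including cycles of length two, but no self-loops. The *family* of a node consists of the node and its parents. $An(T)$ is the set of nodes of $T$ and their ancestors. $M(T)$ is the moral graph of $An(T)$: two nodes are adjacent if they lie together in the family of a node of $An(T)$.

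We write $A\perp B\mid S$ for d-separation and use two facts about it. The first is part of its definition by paths. The second is due to [Lauritzen et al 90] for dags and to [Spirtes 95] for cyclic graphs.

- **(F1)** $A\perp B\mid S$ if and only if $a\perp b\mid S$ for all $a\in A$ and $b\in B$.
- **(F2)** $A\perp B\mid S$ if and only if $S$ separates $A$ from $B$ in $M(A\cup B\cup S)$.

A *separator* is a set $S$ with $X\perp Y\mid S$. It is *minimal* if no proper subset is a separator.

We are given a separator $Z$ with $|Z|=n$. The *observed* nodes are $O=Z\cup\{X,Y\}$, and any other nodes are *hidden*. The graph is unknown. A *query* names disjoint sets $A,B,S\subseteq O$ of any size, with $A$ and $B$ nonempty, and is told whether $A\perp B\mid S$. Costs are worst-case numbers of queries.

**Problem 1 (testing)** *Decide whether $Z$ is minimal.*

**Definition 1 (terminal class)** *A terminal class of $W\subseteq O$ is a nonempty intersection $K$ of $W$ with a strong component, such that no node of $K$ is an ancestor of a node of $W-K$.*

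For such a class, $M(W-K)$ is a subgraph of $M(W)$ and contains no node of $K$.

**Lemma 1** *Let $S\subseteq Z$ be a separator and $W=S\cup\{X,Y\}$.*

*(a) If $S\subseteq An(\{X,Y\})$, then every subset of $S$ that contains a separator is a separator.*

*(b) Otherwise $W$ has a terminal class $K\subseteq S$, and $S-K$ is a separator.*

**Proof:** In case (a), (F2) judges all subsets of $S$ in the same undirected graph $M(\{X,Y\})$.

In case (b), consider the strong components that meet $W-An(\{X,Y\})$, and take one that has no directed path to any of the others. It has no directed path into $An(\{X,Y\})$ either. So its intersection $K$ with $W$ is a terminal class contained in $S$. A path from $X$ to $Y$ in $M(W-K)$ that avoids $S-K$ would be a path in $M(W)$ that avoids $S$. Q.E.D.

**Corollary 1** *Suppose each strong component contains at most $s$ nodes of $Z$. A separator $S\subseteq Z$ is minimal if and only if no deletion of between $1$ and $s$ nodes leaves a separator.*

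The next construction shows that no kind of query can shortcut this search. Call $S\cap Z$ the *key* of the query $(A,B,S)$.

**Theorem 1** *For each chain $Z=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_r$, $r\ge0$, there is a graph on $O$ with these properties.*

1. *Its separators are exactly $S_0,\dots,S_r$.*
2. *Its strong components are the blocks $B_i=S_{i-1}-S_i$ and single nodes. It becomes acyclic after one arrow is deleted from each block with two or more nodes.*
3. *A query whose key is not in the chain has the answer "no". The answer to a query with key $S_i$ depends only on the query and on $S_0,\dots,S_i$.*

**Proof:** Put a complete dag on $S_r$, and make all nodes of $S_r$ parents of both $X$ and $Y$. For $1\le i\le r$, make all nodes of $S_i$ parents of all nodes of $B_i$, and add the following arrows.

- If $B_i=\{z\}$, add $X\to z$ when $i$ is odd and $Y\to z$ when $i$ is even.
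- If $B_i=\{z_1,\dots,z_q\}$ with $q\ge2$, add the cycle $z_1\to\dots\to z_q\to z_1$, the arrow $Y\to z_q$, and the arrows $X\to z_j$ and $z_j\to z_q$ for all $j<q$.

Property 2 holds, the deleted arrows being $z_q\to z_1$. No moral graph joins $X$ to $Y$, since they have no common child.

We now find all true statements $a\perp b\mid S$. Let $T=\{a,b\}\cup S$ and $M=M(T)$, and let $i$ be the largest index with $T\cap Z\subseteq S_i$.

If $a,b\in Z$, then they are joined by an arrow or are both parents of the last node of their block. Either way they are adjacent in $M$. So assume that $X$ or $Y$ is among $a,b$. Then $An(T)\cap Z=S_i$, and $T$ meets $B_{i+1}$ if $i<r$.

*Claim.* If $X$ is in $M$, it is adjacent to every node of $S_i$, with one exception: if $B_{i+1}=\{z\}$ and $z$ is a child of $Y$, then $X$ is not adjacent to $z$. The same holds with $X$ and $Y$ exchanged.

Indeed, $X$ is adjacent to its parents $S_r$. If a block $B_j$ in $M$ contains a child of $X$, then $X$ is adjacent to all of $S_{j-1}$, because each of these nodes is a child of $X$ or shares a child in $B_j$ with $X$. This is also true of $Y$. If $B_{i+1}$ contains no child of $X$, it is a single child $z$ of $Y$. Then either $i+1=r$ or $B_{i+2}$ contains a child of $X$, so $X$ is adjacent to all of $S_{i+1}$. The node $z$ has no child in $M$, so it is not adjacent to $X$. This proves the claim.

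Suppose $\{a,b\}=\{X,Y\}$. Every node of $S_i$ is a common neighbor of $X$ and $Y$, except the node of $B_{i+1}$ when this block is a singleton. That node is in $S$, since $T$ meets $B_{i+1}$. Hence the statement holds exactly when $S=S_i$.

Suppose $\{a,b\}=\{X,z\}$ with $z\in Z$. By the claim, separation requires that $B_{i+1}=\{z\}$ and that $z$ be a child of $Y$. The neighbors of $X$ are then exactly $S_{i+1}$, and all are parents of $z$. So in this case the statement holds exactly when $S\cap Z=S_{i+1}$. The case $\{Y,z\}$ is symmetric.

This gives property 1 and, with (F1), property 3. Q.E.D.

**Lemma 2** *Suppose $Z$ is a minimal separator in $G_0$ and a nonminimal separator in $G_1,\dots,G_L$. Suppose that for each query, at most one of $G_1,\dots,G_L$ answers differently from $G_0$. Then on these graphs Problem 1 needs $L$ queries deterministically, and $L/3$ queries with randomization and error probability at most $1/3$.*

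**Proof:** Run the algorithm on $G_0$. For each $i\ge 1$, the run agrees with the run on $G_i$ until it asks a query that distinguishes the two graphs. It must ask one with probability $1$ in the deterministic case, and at least $1/3$ in the randomized case. Sum over $i$. Q.E.D.

Write $\beta_s(x)=\sum_{j=1}^s\binom xj$.

**Theorem 2** *Let $1\le s\le n$, and suppose each strong component contains at most $s$ nodes of $Z$. The deterministic cost of Problem 1 is exactly $\beta_s(n)$, and the randomized cost is at least $\beta_s(n)/3$. The lower bounds hold on graphs that have no hidden nodes and can be made acyclic by deleting at most one arrow.*

**Proof:** Corollary 1 gives the upper bound. For the lower bounds, let $G_0$ be the graph of the chain with $r=0$. Compare it with the graphs of the chains $Z\supsetneq Z-K$, where $1\le|K|\le s$. By Theorem 1, only a query with key $Z-K$ distinguishes the graph for $K$ from $G_0$. Apply Lemma 2. Q.E.D.

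For $s=n$, testing all $2^n-1$ proper subsets of $Z$ is therefore optimal.

## 3 Shrinking a Separator

**Problem 2 (finding)** *Find a minimal separator contained in $Z$.*

A solution equals $Z$ exactly when $Z$ is minimal, so lower bounds for Problem 1 apply here too.

In this section $s$ is fixed, and implicit constants may depend on it. A *reduction* of a set is a subset obtained by deleting between $1$ and $s$ nodes. Let $P_s$ be the polynomial defined by
$$P_s(0)=0,\qquad P_s(x)-P_s(x-s)=\beta_s(x)-1 .$$
For example, $P_1(x)=x(x-1)/2$ and $P_2(x)=x(2x^2+9x-2)/24$. The leading term of $P_s$ is $x^{s+1}/(s\,(s+1)!)$, so for $1\le j\le s$,
$$P_s(m)-P_s(m-j)=\frac js\cdot\frac{m^s}{s!}+O(m^{s-1}).\tag{1}$$

**Theorem 3** *Suppose each strong component contains at most $s$ nodes of $Z$. The deterministic cost of Problem 2 lies between $P_s(n)-O(1)$ and $P_s(n)+\log_2n+O(1)$. The lower bound holds without hidden nodes.*

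The upper bound comes from the following algorithm.

**Algorithm 1 (bounded components)**

1. *Set $S_0=Z$.*
2. *Given a nonempty $S_i$, list its reductions from largest to smallest. Test all but the last in turn, stopping at the first separator. Let $S_{i+1}$ be that separator, or the untested last reduction if none was found. Repeat until the empty set is reached.*
3. *Find the last separator among $S_0,S_1,\dots$ by binary search, and return it.*

**Analysis:** If $S_i$ is a separator and $S_{i+1}$ is not, then no reduction of $S_i$ is a separator. By Corollary 1, $S_i$ is minimal, so no later set is a separator. This justifies step 3, which uses at most $\lceil\log_2(n+1)\rceil$ queries.

A round of step 2 that goes from size $m$ to size $m-j$ uses at most $\beta_s(m)-1$ queries if $j=s$, and $O(m^{s-1})$ if $j<s$. By (1), it uses at most $P_s(m)-P_s(m-j)$ once $m$ exceeds a constant. The sum telescopes to $P_s(n)+O(1)$.

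For the lower bound we reveal a hidden chain as slowly as possible, in the manner of adversary arguments for local search [Llewellyn et al 89]. The difficulty is that the algorithm may query far ahead of the part of the chain it knows.

**Proof of the lower bound:** Choose a constant $m_0\ge4s$ large enough for the estimates below, and let $n\ge m_0$. Let $Q$ be the set of keys queried so far. For $|T|\ge3s$ and $i=1,2,3$, let $\phi_i(T)$ be the fraction of the subsets of $T$ of size $|T|-is$ that belong to $Q$.

Call $T$ *crowded* if $\phi_1(T)>1/4$ or $\phi_2(T)>1/16$. Call it *free* if it is neither crowded nor in $Q$. A set that is not free never becomes free.

If $S$ is free, $|S|\ge m_0$ and $\phi_3(S)\le1/64$, then $S$ has a free reduction. To see this, delete $s$ random nodes to obtain $T$. Then $\Pr(T\in Q)=\phi_1(S)\le1/4$. The means of $\phi_1(T)$ and $\phi_2(T)$ are $\phi_2(S)$ and $\phi_3(S)$. By Markov's inequality, $T$ is crowded with probability at most $1/4+1/4$.

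*The adversary.* It keeps a chain, initially just $Z$, and answers according to the graph that Theorem 1 gives for the current chain. Every set is free when it joins the chain. A set $S$ is declared *final* if at that moment $|S|<m_0$ or $\phi_3(S)>1/64$. The adversary maintains that the last set is final or has a free reduction.

When a query with key $R$ arrives, the adversary repeats the following step as long as it applies. If the last set is not final, and adding $R$ to $Q$ would leave it with no free reduction, append one of its currently free reductions to the chain. After that, the adversary adds $R$ to $Q$ and answers.

The averaging argument above preserves the invariant. Appended sets are not in $Q$, so earlier answers stay correct by property 3. All blocks have at most $s$ nodes.

While the last set is not final, both the chain and its extension by a free reduction agree with all answers. Their unique minimal separators differ, so the algorithm cannot stop. Hence the chain eventually reaches a final set $S_r$.

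*The count.* Take $Q$ at the end of the run. Let $S\supsetneq S'$ be consecutive in the chain, with sizes $m\ge m_0$ and $m-j$. No reduction of $S$ is free. Let $\mathcal C$ consist of the reductions of $S$ that are not subsets of $S'$.

If $j=s$, then $|\mathcal C|=\beta_s(m)-1$. If $j<s$, then $|\mathcal C|\ge\binom ms-\binom{m-j}{s-j}$. In both cases, using (1) for the second,
$$|\mathcal C|\ge P_s(m)-P_s(m-j).$$

We claim that at least $|\mathcal C|$ members of $Q$ are subsets of $S$ but not of $S'$. Each member of $\mathcal C\cap Q$ is one. Every other $T\in\mathcal C$ is crowded. So for $i=1$ or $i=2$, more than $1/16$ of its subsets of size $|T|-is$ are in $Q$. Since $T$ has a node outside $S'$, at most a fraction $2s/|T|$ of the subsets of that size lie in $S'$.

Thus $T$ contains $\Omega(m)\ge2^{3s}$ members of $Q$ that are not subsets of $S'$ and that omit between $s+1$ and $3s$ nodes of $S$. Such a set is not a reduction of $S$, and it lies in at most $2^{3s}$ reductions. Double counting gives at least $|\mathcal C-Q|$ such sets, which proves the claim.

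Summing along the chain, $Q$ has at least $P_s(n)-P_s(|S_r|)$ members that are not subsets of $S_r$. If $|S_r|<m_0$, we are done. Otherwise $Q$ also contains more than $\binom{|S_r|}{3s}/64$ subsets of $S_r$. This number is at least $P_s(|S_r|)$, because $3s>s+1$. Q.E.D.

**Remark:** For $s=1$ the hard graphs are dags. So repeated single deletion, which uses at most $n(n+1)/2$ queries, is asymptotically optimal among deterministic methods for dags, including its leading constant.

## 4 Exploiting Sparsity

For $W\subseteq O$, let $H_W$ be the undirected graph on $W$ that joins $a$ and $b$ unless $a\perp b\mid W-\{a,b\}$. It can be found with $\binom{|W|}2$ queries. By (F2), $a$ and $b$ are adjacent exactly when $M(W)$ joins them by a path with no interior node in $W$. Thus $H_W$ is the restriction of $M(W)$ to $W$ in the sense of Theorem 7 of [Tian et al 98].

Write $H=H_O$, and let $e$ be its number of edges. Let $h$ be the least nonnegative integer such that at most $h$ nodes of $H$ have degree greater than $h$. At least $h$ nodes have degree at least $h$, so $h\le\sqrt{2e}$.

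A terminal class $K$ of $W$ is connected in $H_W$, and $H_{W-K}$ is a subgraph of $H_W$. Let $\partial K$ be the set of nodes outside $K$ that have a neighbor in $K$, in the graph $H_W$. We will locate $K$ by certifying that the nodes of $\partial K$ lie outside it. The certificate is a variant of the familiar collider tests for non-ancestry, used for cyclic graphs in [Richardson 96].

**Definition 2 (opening, shield)** *Let $k,p,w$ be distinct nodes outside $S$. Node $k$ opens $(p,w,S)$ if*
$$p\perp w\mid S,\qquad p\not\perp k\mid S,\qquad w\not\perp k\mid S\cup\{p\}.$$
*Given a terminal class $K$ of $W$, a shield for $p\in\partial K$ is a set $S\subseteq W-K-\{p\}$ that contains all neighbors of $p$ in $H_{W-K}$.*

**Lemma 3** *Let $K$ be a terminal class of $W$, and let $k\in K$.*

*(a) If $k$ opens $(p,w,S)$, then $S\cup\{p\}$ is disjoint from $K$.*

*(b) If $S$ is a shield for $p\in\partial K$, then either $K$ is a connected component of $H_W-(S\cup\{p\})$, or $k$ opens $(p,w,S)$ for some $w\in W$.*

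**Proof:** (a) Otherwise $k\in An(S\cup\{p\})$. Then $M(S\cup\{p,w\})$ contains paths from $p$ to $k$ and from $k$ to $w$ that avoid $S$. This contradicts $p\perp w\mid S$.

(b) If $\partial K\subseteq S\cup\{p\}$, the first alternative holds. Otherwise $R=W-K-S-\{p\}$ contains a node $p'\in\partial K$. On any path from $p$ in $M(W-K)$, the next node of $W$ belongs to the shield. Hence $p\perp R\mid S$.

We have $M((W-K)\cup\{k\})=M(W)$. In this graph, both $p$ and $p'$ are joined to $k$ by paths whose interior nodes lie in $K$ or outside $W$. So $p\not\perp R\cup\{k\}\mid S$ and $R\not\perp k\mid S\cup\{p\}$. By (F1), $p\not\perp k\mid S$, and $w\not\perp k\mid S\cup\{p\}$ for some $w\in R$. This $w$ also satisfies $p\perp w\mid S$. Q.E.D.

The algorithms below keep a list of candidate sets and, for each node $k$, a set $E_k$. All are initially empty. To *probe* $(k,p,S)$, where $k\notin S\cup\{p\}$, means to do two things:

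- Put the component of $k$ in $H_W-(S\cup\{p\})$ on the list.
- If $k$ opens $(p,w,S)$ for some $w\in W$, add $S\cup\{p\}$ to $E_k$.

A probe uses $O(n)$ queries. Any probe or listing that would delete $k$ itself is skipped. If $k$ lies in a terminal class $K$, Lemma 3 says that $E_k$ never meets $K$. It also says that probing a shield $S$ for $p$ either lists $K$ or puts $S\cup\{p\}$ into $E_k$.

**Algorithm 2 (sparse dependence)**

1. *Find $H$ and $h$. Call a node heavy if its degree in $H$ exceeds $h$, and light otherwise. Set $W=O$.*
2. *Empty the list and the sets $E_k$. Probe $(k,p,S)$ for every $k\in W$, every light $p\in W$, and every set $S$ of neighbors of $p$ in $H_W$.*
3. *For every $k\in W$ and every set $F$ of heavy nodes, list the component of $k$ in $H_W-(E_k\cup F)$.*
4. *If some listed $K\subseteq Z$ has $H_{W-K}\subseteq H_W$, replace $W$ by $W-K$ and go to step 2.*
5. *Make one pass through $W\cap Z$, deleting each node whose deletion leaves a separator. Return what remains.*

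**Theorem 4** *On any directed graph, with or without hidden nodes, Algorithm 2 solves Problem 2 with $O(n^52^h)\le O(n^52^{\sqrt{2e}})$ queries.*

**Proof:** Throughout, $H_W\subseteq H$. So $X$ and $Y$ stay nonadjacent, and $W\cap Z$ stays a separator.

Every terminal class $K$ of $W$ is listed. To see this, fix $k\in K$. For each light $p\in\partial K$, the neighbors of $p$ outside $K$ form a shield, which step 2 probes. If $K$ is not listed there, then $E_k$ contains all light nodes of $\partial K$. Step 3 then lists $K$ when $F$ is the set of heavy nodes of $\partial K$.

A terminal class contained in $Z$ passes the test in step 4. So by Lemma 1(b), step 5 is reached only when $W\subseteq An(\{X,Y\})$. By Lemma 1(a), one pass then gives a minimal separator.

There are at most $n+1$ rounds. Each has $O(n^22^h)$ probes and candidates, and each of these costs $O(n^2)$ queries. Q.E.D.

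**Remark:** We always have $\sqrt{2e}<n+2$. By Theorem 2 with $s=n$, the exponent in Theorem 4 cannot be replaced by $c\sqrt{2e}$ for any constant $c<1$.

## 5 Graphs of Bounded In-degree

**Problem 3 (testing with few parents)** *Solve Problem 1 when $|Z|\le n$, there are no hidden nodes, and every node has at most $d$ parents.*

Here $H$ is the moral graph of the whole graph, and $2e\le d(d+1)(n+2)$. For fixed $d$, Theorem 4 gives $2^{O(\sqrt n)}$ queries. We show that the correct power of $n$ in the exponent is $1/3$.

The lower bound rests on one observation. If a node without parents is given one of its own children as its only parent, the moral graph does not change, although the ancestor relation may change greatly.

**Theorem 5** *For $t\ge2$, $d=3$ and $n\ge2t^3+t^2$, Problem 3 needs at least $2^{t-1}-1$ queries deterministically, and a third of that number with randomization. Hence it needs $2^{\Omega(n^{1/3})}$ queries for every $d\ge3$.*

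**Proof:** *The graphs.* Let $[t]=\{1,\dots,t\}$. Create *hubs* $u_{ij}$ for $i,j\in[t]$. For each $J\subseteq[t]$ of size one or two, create a directed cycle $L_J$ of length $2t|J|$, called a *ring*.

Divide $L_J$ into consecutive pairs of nodes, one pair for each hub $u_{ij}$ with $i\in J$. Both nodes of the pair are children of that hub. The first is also a child of $X$, and the second a child of $Y$. Let $Z$ consist of the $t^2$ hubs and the $2t^3$ ring nodes.

For each $I\subseteq[t]$ containing $1$, form $G_I$ by giving $X$, $Y$ and every hub exactly one parent, chosen among its own children:

- $X$ and $Y$ take their parents in $L_{\{1\}}$.
- If $i\in I$ and $j\notin I$, then $u_{ij}$ takes its parent in $L_{\{i\}}$.
- Otherwise $u_{ij}$ takes its parent in $L_{\{i,j\}}$.

All in-degrees are at most three, and all the $G_I$ have the same moral graph $H$. In $H$, the nodes $X$ and $Y$ are nonadjacent, so $Z$ is a separator. Every node of $Z$ is adjacent to both of them. A hub shares a child with each. A ring node is a child of one and shares its successor with the other.

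*Their components.* Give $u_{ij}$ the label $\{i\}$, the nodes of $L_J$ the label $J$, and $X$ and $Y$ the label $\{1\}$. Let $C$ be the set of nodes whose labels are subsets of $I$, and let $K$ be the rest. All parents of nodes of $C$ lie in $C$.

Let $\Gamma_i$ consist of the hubs $u_{i1},\dots,u_{it}$ and the rings $L_{\{i,j\}}$ for which $i\notin I$ or $j\in I$. Each of these rings has an arrow into one of these hubs. Each of these hubs has its parent in one of these rings and has arrows into all of them. So $\Gamma_i$ is strongly connected.

The sets $\Gamma_i$ with $i\in I$ all meet $\Gamma_1$, and together with $X$ and $Y$ they make up $C$. The sets $\Gamma_i$ with $i\notin I$ meet pairwise and make up $K$. Hence $C$ is strongly connected, and so is $K$ if it is nonempty. In that case $K$ contains a child of $X$. Therefore, for nonempty $T$,
$$M(T)=M(C)\ \text{ if }T\subseteq C,\qquad M(T)=H\ \text{ otherwise}.$$

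In $G_{[t]}$ every query is judged in $H$, and $Z$ is minimal. In every other $G_I$, the proper subset $Z\cap C$ is a separator.

*The queries.* Given a query $(A,B,S)$, let $J$ be the union of $\{1\}$ and the labels of all its nodes. We show that $G_I$ and $G_{[t]}$ give the same answer unless $I=J$.

If $J\not\subseteq I$, the query meets $K$, and both graphs judge it in $H$.

If $J\subsetneq I$, then $G_I$ judges it in $M(C)$, a subgraph of $H$. Choose $r\in I-J$. The set $\Gamma_r$ is connected in $M(C)$. It contains no node of the query, since all its labels contain $r$. It contains a child of $X$, of $Y$, and of every hub in $C$.

Take a path in $H$ from $A$ to $B$ that avoids $S$ and uses some edge outside $M(C)$. Every such edge lies in the family of a node of $K$, and the members of that family that lie in $C$ can only be hubs, $X$ or $Y$. So the first such edge starts at a hub of $C$, at $X$ or at $Y$, and the last such edge ends at one. Replace the part between these two nodes by a detour through $\Gamma_r$. This gives a walk in $M(C)$ from $A$ to $B$ that avoids $S$. The two answers therefore agree.

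Lemma 2 now applies, with $G_0=G_{[t]}$ and the other $2^{t-1}-1$ graphs. For the last assertion take $t=\lfloor(n/3)^{1/3}\rfloor$. Q.E.D.

To match this bound, we must avoid trying all sets of heavy nodes. We use a greedy fingerprint, an idea from [Kleitman and Winston 82].

Put $\tau=\lceil(n+2)^{1/3}\rceil$. From now on a node is *heavy* if its degree in $H$ exceeds $\tau$, and *light* otherwise. The number $\nu$ of heavy nodes is at most $d(d+1)\tau^2$. Let $N[c]$ consist of $c$ and its neighbors in $H$. Probes refer to $W=O$.

**Algorithm 3 (testing with few parents)** *Find $H$. Perform steps 1–3 for each node $k$, and then step 4.*

1. *Probe $(k,p,S)$ for every light $p$ and every set $S$ of its neighbors. Let $E$ be the resulting value of $E_k$. Define the* cells *to be the components of the subgraph of $H$ induced by the light nodes outside $E$.*
2. *For every heavy $p$, every collection $\mathcal L$ of at most $\tau$ cells, and every set $D$ of at most $d\tau$ nodes, probe $(k,p,S)$ with*
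$$S=\Big(D\cup\bigcup_cN[c]\Big)-\{p\}.$$
*Here $c$ ranges over the light neighbors of $p$ that lie in $E$ or in a cell of $\mathcal L$.*
3. *For a set $F$ of heavy nodes, let $R_F$ be the set of heavy nodes adjacent to more than $\tau$ cells that have no neighbor in $F$. For all sets $F,F'$ of at most $(d+1)^3\tau$ heavy nodes each, list the component of $k$ in $H-(E_k\cup R_F\cup F')$.*
4. *Test whether $Z-K$ is a separator, for every listed $K\subseteq Z$ and every singleton $K\subseteq Z$. Declare $Z$ minimal if none is.*

**Theorem 6** *Algorithm 3 solves Problem 3 with $2^{O(d^3n^{1/3}\log n)}$ queries.*

**Proof:** Each step enumerates $(n+2)^{O(d^3\tau)}$ choices, which gives the count.

By Lemma 1, it suffices to show that every terminal class $K$ of $O$ is listed. Since no nodes are hidden, $K$ is a strong component that no arrow leaves. The families of nodes outside $K$ are disjoint from $K$, and they supply all edges of $H_{O-K}$. Fix $k\in K$, and assume that steps 1 and 2 do not list $K$.

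*(i) The light boundary.* For each light $c\in\partial K$, step 1 probes the shield $N[c]-K-\{c\}$. Hence
$$N[c]-K\subseteq E\qquad\text{for every light }c\in\partial K.\tag{2}$$
In particular, no cell meets $\partial K$. So each cell is either *inner*, meaning contained in $K$, or *outer*, meaning disjoint from $K$ and not adjacent to it.

*(ii) The fingerprint $F$.* Suppose $K$ contains a heavy node. By strong connectivity, each inner cell has an arrow to a node of $K$ outside the cell. That node is heavy, since a light one would belong to the cell. Two different cells cannot have arrows into the same node, because parents of a common child are adjacent in $H$. So there are at most $\nu$ inner cells.

Start with $F$ empty. While $R_F$ contains a node of $K$, add such a node to $F$. Each addition makes more than $\tau$ further cells adjacent to $F$, and all of them are inner. The process therefore ends with
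$$F\subseteq K,\qquad|F|\le\nu/\tau\le(d+1)^3\tau,\qquad R_F\cap K=\emptyset.$$
If $K$ has no heavy node, these statements hold with $F$ empty.

*(iii) The exceptional set $F'$.* Call a family heavy if all its members are heavy. There are at most $\nu$ heavy families. Let $F'$ be the set of nodes of $\partial K$ that lie in more than $\tau$ of them. Then $|F'|\le(d+1)\nu/\tau\le(d+1)^3\tau$.

*(iv) The rest of the boundary.* Let $p\in\partial K$ lie outside $E\cup R_F\cup F'$. By (2), $p$ is heavy.

Let $\mathcal L$ be the collection of outer cells adjacent to $p$. These have no neighbor in $F$, and $p\notin R_F$, so $|\mathcal L|\le\tau$. Let $D$ consist of the other members of the heavy families that contain $p$ and are disjoint from $K$. Since $p\notin F'$, we have $|D|\le d\tau$. We check that the set $S$ formed from $\mathcal L$ and $D$ in step 2 is a shield for $p$.

The nodes $c$ in the union are exactly the light neighbors of $p$ outside $K$. None is in $\partial K$, for (2) would then put $p$ in $E$. So each $N[c]$ is disjoint from $K$, and $S$ is too.

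A neighbor of $p$ in $H_{O-K}$ shares with $p$ a family disjoint from $K$. If this family is heavy, the neighbor is in $D$. Otherwise the family has a light member $c$, which is a neighbor of $p$ outside $K$, and the whole family lies in $N[c]$.

So $S$ is a shield, and step 2 puts $p$ in $E_k$.

It follows that after step 2, the set $E_k\cup R_F\cup F'$ contains $\partial K$ and is disjoint from $K$. Step 3 therefore lists $K$. Q.E.D.

**Remark:** Three parents are needed in Theorem 5. Let $d=2$ and $|Z|=n$. If some node of $Z$ is not adjacent in $H$ to both $X$ and $Y$, it can be deleted, and $Z$ is not minimal. Otherwise each node of $Z$ lies in a family with $X$ and in another with $Y$, so at least $n$ families contain $X$ or $Y$. The nodes of $Z$ then have at most $3(n+2)-n=2n+6$ family memberships in total. Each has at least two, hence at most eight. Thus $h\le16$, and Algorithm 2 uses polynomially many queries.

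## 6 Discussion

Table 1 collects the bounds.

| Graphs | Testing minimality | Finding a minimal separator |
|---|---|---|
| Dags | $n$ | $n(n-1)/2+O(\log n)$ |
| At most $s$ nodes of $Z$ per strong component | $\sum_{j=1}^s\binom nj$ | $P_s(n)+O(\log n)$, for fixed $s$ |
| Acyclic after deleting one arrow | $2^n-1$ | $2^n-1$ |
| Fixed in-degree bound $d\ge3$, no hidden nodes | $2^{\Omega(n^{1/3})}$ to $2^{O(n^{1/3}\log n)}$ | $2^{\Omega(n^{1/3})}$ to $2^{O(\sqrt n)}$ |

Table 1: Worst-case numbers of queries for deterministic algorithms.

The single-deletion rule of [Tian et al 98] thus has no polynomial replacement once feedback is allowed. This is so even with one feedback arrow, and separately, even with three parents per node.

The lower bounds concern yes-or-no answers about d-separation. They do not cover methods that use interventions or the numerical values of covariances.

Two gaps remain in the last row of the table. For testing, the exponents differ by a factor of $\log n$. For finding, we have not determined the power of $n$. Algorithm 3 cannot simply be repeated, because a set that it deletes may contain ancestors of the remaining nodes, and these then act as hidden variables.

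## References

[Acid and de Campos 96] S. Acid and L.M. de Campos. An algorithm for finding minimum d-separating sets in belief networks. *Uncertainty in Artificial Intelligence 12*, 1996.

[Franquesa Monés et al 26] M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[Kleitman and Winston 82] D.J. Kleitman and K.J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41, pp. 167–172, 1982.

[Lauritzen et al 90] S.L. Lauritzen, A.P. Dawid, B.N. Larsen and H.G. Leimer. Independence properties of directed Markov fields. *Networks* 20, pp. 491–505, 1990.

[Llewellyn et al 89] D.C. Llewellyn, C. Tovey and M. Trick. Local optimization on graphs. *Discrete Applied Mathematics* 23, pp. 157–178, 1989.

[Richardson 96] T. Richardson. A discovery algorithm for directed cyclic graphs. *Uncertainty in Artificial Intelligence 12*, 1996.

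[Spirtes 95] P. Spirtes. Directed cyclic graphical representations of feedback models. *Uncertainty in Artificial Intelligence 11*, 1995.

[Tian et al 98] J. Tian, A. Paz and J. Pearl. Finding minimal d-separators. Technical Report R-254, Cognitive Systems Laboratory, UCLA, 1998.

[van der Zander and Liśkiewicz 19] B. van der Zander and M. Liśkiewicz. Finding minimal d-separators in linear time and applications. *Uncertainty in Artificial Intelligence 35*, 2019. PMLR 115, pp. 637–647.

[Zhang et al 24] J. Zhang, K. Shiragur and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.
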